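# Approximating Optimal Railcar Movements in a Freight Railyard with Symmetric Shunting Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a flat railyard, a locomotive assembles outbound trains by transferring blocks of railcars between tracks that are open at one end. Each transfer has a cost that depends only on the two tracks. Existing methods for this railcar shunting problem either take exponential time in the worst case or carry no guarantee on cost. We give polynomial-time algorithms with proven guarantees for yards with any number $k$ of tracks. When costs are symmetric and track lengths are not binding, we obtain a 9.5-approximation by rounding a linear program that involves neither time periods nor car positions. We then consider unit-length cars that can be uncoupled individually, on tracks of a common finite length. Here we obtain a randomized $O(\log^2 k)$-approximation for metric costs and a deterministic constant-factor approximation for the ladder costs $|i-j|$. Both algorithms obey the track lengths exactly, even if every classification track starts full. Finally, we show that the problem with long tracks is APX-hard, and that the metric problem with finite tracks has no constant-factor approximation unless $\mathcal{NP}$ has randomized quasi-polynomial algorithms.

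## 1 Introduction

Freight rail service depends on yards in which arriving cars are regrouped into outbound trains. Many industrial yards are flat, so a locomotive must perform every movement. Their tracks are often open at one end only and therefore behave as stacks. In one move, the locomotive pulls any number of consecutive cars from one track and pushes them onto another.

The ability to move many cars at once creates the central planning difficulty. Cars should be combined so that they share long movements. However, combining cars with different destinations creates sorting work, and sorting needs track space that may be scarce.

Zhao, Geunes, and Nie (2025) formalize this task as the railcar shunting problem (RSP). They give a mixed-integer programming (MIP) model, an $\mathcal{NP}$-hardness result, and a dynamic programming heuristic. Their MIP needs more than fourteen hours on one instance with fourteen tracks and at most nine car groups. Their heuristic is much faster on average, but has no worst-case guarantee. This leaves a basic question: can a provably good shunting plan be found efficiently in a large yard?

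We answer this question for the three settings in Table 1. The common idea is to reduce shunting to network design. Every change of destination along a track forces a separate move. Conversely, two tracks suffice to sort a train with two moves per such change. The main decision is therefore how far to carry cars in order to reach a pair of tracks on which sorting is cheap.

**Table 1.** Results for a yard with $k$ tracks.

| Costs | Tracks and cars | Guarantee | Hardness |
|---|---|---|---|
| Symmetric | Lengths not binding | $9.5$ | APX-hard |
| Metric | Common length, unit cars | $O(\log^2 k)$ in expectation | No constant factor unless $\mathcal{NP}\subseteq \mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$ |
| $\lvert i-j\rvert$ | Common length, unit cars | $O(1)$ | Not addressed here |

The paper makes four contributions.

- **Constant-Factor Algorithm for Long Tracks**: For arbitrary symmetric costs, we compute a lower bound $z^*$ on the optimum and a plan of cost at most $9.5z^*$ (Theorem 2). The bound comes from a linear program (LP) with $O(k^2)$ variables.
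- **Cost Formula for Ladder Yards**: For ladder costs, unit-length cars, and any common track length, an explicit formula gives the optimum within a constant factor. A matching plan can be found in polynomial time (Theorem 3).
- **Algorithm for General Yards with Finite Tracks**: For metric costs, unit-length cars, and any common track length, we give a randomized $O(\log^2 k)$-approximation (Theorem 4). It needs no spare track and no extra track length.
- **Limits of Approximation**: Under standard complexity assumptions, the first problem has no approximation scheme and the general finite-track problem has no constant-factor approximation. With arbitrary group and track lengths, even feasibility is $\mathcal{NP}$-hard (Theorem 1).

Section 2 reviews related work, and Section 3 defines the problem. Section 4 develops two relaxations. Section 5 presents the hardness results, Section 6 gives the algorithms, and Section 7 concludes. Proofs appear in the appendices.

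## 2 Literature Review

Boysen et al. (2012) survey the optimization of shunting yards. We discuss three streams of work: cost minimization in flat yards, stack rearrangement, and approximation algorithms for routing and network design.

In the first stream, Lübbecke and Zimmermann (2005) and Jaehn et al. (2018) choose which stored cars to retrieve for a single outbound track. Adlbrecht et al. (2015) minimize the travel of a locomotive that forms one train. Zhao et al. (2025) allow several outbound trains and moves of any number of groups between any two tracks, and we adopt their model. Zhao and Geunes (2026a) extend it to two-sided yards and apply reinforcement learning. Zhao and Geunes (2026b) study a variant with unit-length cars, a common track length, and no predetermined departure tracks. These papers offer exact methods and heuristics. We know of no earlier approximation guarantee for the RSP.

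A second stream counts the moves needed to rearrange stacks. König and Lübbecke (2008) prove inapproximability results for minimizing the number of shuffles, and Szegedy and Yu (2020) bound the number of moves for stacks of limited height. Both move one item at a time. Blackburn (2019) analyzes shunting puzzles with short sidings. Floyd (1972) and Aggarwal and Vitter (1988) permute records stored in pages of bounded size, and Lemma 9 adapts their repeated distribution passes to tracks. Lemma 1 is a breakpoint bound of the kind used in permutation sorting (e.g., Dias & Meidanis, 2002).

The closest routing problem is preemptive dial-a-ride, in which a vehicle of limited capacity delivers objects and may leave them at intermediate points. Charikar and Raghavachari (1998) approximate it by tree embeddings, which gives a logarithmic ratio with the embedding of Fakcharoenphol et al. (2004). Gørtz (2006) gives a polylogarithmic hardness bound. In that problem storage is unlimited, and any object can be reached at no cost. Karp's elevator problem (Knuth, 1998, §5.4.8) limits storage on a line, but access is again free. In the RSP, reaching a buried car takes both moves and space.

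We also use three established tools. Threshold rounding is due to Bienstock et al. (1993); see Williamson and Shmoys (2011) for random thresholds. Lemma 6 applies the primal-dual method of Goemans and Williamson (1995) to a set family of the type treated by Nutov (2023). Lemma 8 is a form of the first-fit bound for busy-time scheduling (Flammini et al., 2010; Khandekar et al., 2010). We include short proofs of these two lemmas for completeness.

## 3 Problem Definition

We call the open end of a track its *top* and the dead end its *bottom*. A *block* is a sequence of consecutive car groups.

**Definition 1 (RSP).** A set $K$ of $k$ tracks is divided into classification tracks and departure tracks. Car groups stand in a given order on the classification tracks, and the departure tracks start empty. Each group is either *outbound*, with a designated departure track, or *free*. A *move* takes a nonempty top block from track $i$ and places it, in the same order, on top of another track $j$, at a rational cost $c_{ij}>0$. No track may ever hold more than its length. A *plan* is a sequence of moves after which every outbound group is on its destination track and every free group is on a classification track. We write $\mathrm{OPT}$ for the minimum cost of a plan.

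As in Zhao et al. (2025), any group may visit any track before the plan ends. We place no limit on the number of moves, and we sometimes write $c(i,j)$ for $c_{ij}$.

**Definition 2 (Three settings).**

- In **RSP-long**, $c_{ij}=c_{ji}$ and each track can hold all the groups. Group lengths are arbitrary.
- In **RSP-finite**, $c$ is a metric, all tracks have the same integer length $\mathcal L$, and each group is one car of length 1. Any two adjacent cars may therefore be uncoupled. At most $\mathcal L$ cars share a destination, as feasibility requires.
- **RSP-ladder** is RSP-finite with $c_{ij}=|i-j|$. The two types of track may appear in any order along the ladder.

Groups are listed explicitly in the input, and we may assume that $\mathcal L$ is at most the number of cars.

## 4 RSP Model Relaxations

This section removes time and car positions from the problem, in two different ways.

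### 4.1 Runs

Label each outbound group by its destination, and give all free groups one further label. Divide the initial sequence on each track into maximal blocks of equal label, and disregard a free block at the bottom of a track. The remaining blocks are called *runs*.

A run $g$ has an initial track $s(g)$, a length $\ell(g)$, and, if it is outbound, a destination $d(g)$. Let $N_s$ be the number of runs on track $s$, and let $N=\sum_s N_s$. A track with $N_s>0$ is a *source*. The lowest run of every source is outbound.

A move *opens* a run if the lowest group it takes belongs to that run.

**Lemma 1.** *Every plan opens every run, and no move opens two runs. If the first move that opens $g$ goes from $v_g$ to $w_g$, then all of $g$ is on $v_g$ just before that move. The plan costs at least $\sum_g c(v_g,w_g)$.*

*Proof.* See Appendix A.

### 4.2 LP model for long tracks

Let $r_v=\min_{w\ne v}c_{vw}$ be the cost of the cheapest move from track $v$. For a set $U$ of tracks, let $r(U)=\min_{v\in U}r_v$, and let $\delta(U)$ be the set of track pairs with exactly one member in $U$. We say that $U$ *separates* an outbound run $g$ if it contains exactly one of $s(g)$ and $d(g)$.

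The variable $x_e$ indicates that the track pair $e$ is used. The variable $y_{sv}$ indicates that the runs of source $s$ are sorted at track $v$.

$$
\begin{aligned}
\text{Minimize}\quad & z\\
\text{Subject to:}\quad & \textstyle\sum_e c_e x_e\le z, &&&(1)\\
& \textstyle\sum_s N_s\sum_v r_v y_{sv}\le z, &&&(2)\\
& \textstyle\sum_v y_{sv}=1, && s\text{ a source}, &(3)\\
& x(\delta(U))\ge 1, && U\text{ separating an outbound run}, &(4)\\
& x(\delta(U))\ge \textstyle\sum_{v:\,r_v<r(U)}y_{sv}, && s\in U\text{ a source}, &(5)\\
& x,y\ge0 .
\end{aligned}
$$

Constraints (1) and (2) bound the transport and sorting costs. Constraint set (4) connects sources to destinations. Constraint set (5) requires a connection out of $U$ whenever a source in $U$ is sorted more cheaply than is possible within $U$. Let $z^*$ be the optimal value.

**Lemma 2.** *For RSP-long, the LP can be solved in polynomial time, and $z^*\le \mathrm{OPT}$.*

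*Proof.* See Appendix A.

### 4.3 Hub model for finite tracks

With finite tracks, a move carries at most $\mathcal L$ cars. A detour to a cheap sorting location must therefore be charged by volume. We make this trade-off on a tree, using the following result.

**Tree embedding (Fakcharoenphol et al., 2004).** *Given a metric $c$ on $K$, one can sample in polynomial time a rooted tree with leaf set $K$ and the following properties. Each internal node $u$ has at least two children and a label $\Delta(u)>0$, and labels at least halve from parent to child. If $\hat c_{ij}$ is the label of the lowest common ancestor of $i\neq j$, then $\hat c_{ij}\ge c_{ij}$ and $\mathbb E[\hat c_{ij}]=O(\log k)\,c_{ij}$.*

We set $\hat c_{ii}=0$. The *weight* of a tree edge is the label of its upper end. For an internal node $u$, let $\kappa(u)$ be the smallest cost $c_{ij}$ between two distinct tracks below $u$. Thus $\kappa(u)\le\Delta(u)$.

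A *hub assignment* gives each run $g$ an internal node $h(g)$ above $s(g)$ and, if $g$ is outbound, above $d(g)$. An edge is *used* if it lies on the path from $s(g)$ or $d(g)$ to $h(g)$ for some $g$. The value of the assignment is

$$
\Psi(h)=(\text{total weight of used edges})+\sum_g\Big(\kappa(h(g))+\frac{\ell(g)}{\mathcal L}\,\Delta(h(g))\Big).
$$

The three terms account for connection, sorting, and volume.

**Lemma 3.** *A hub assignment of minimum value $\Psi^*$ can be found in polynomial time, and $\mathbb E[\Psi^*]=O(\log k)\,\mathrm{OPT}$ for RSP-finite.*

*Proof.* See Appendix A.

## 5 Complexity

This section shows which guarantees are out of reach. Together with Theorem 2, it shows that track lengths change the approximability of the problem.

**Theorem 1.**

*(a) RSP-long is $\mathcal{NP}$-hard to approximate within any factor below $96/95$, even with metric costs and one departure track.*

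*(b) For constant $\alpha$, an $\alpha$-approximation for RSP-finite gives a $(12\alpha+2)$-approximation for preemptive dial-a-ride. Hence RSP-finite has no polynomial-time constant-factor approximation unless $\mathcal{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.*

*(c) If group lengths and track lengths are both arbitrary, deciding whether a plan exists is strongly $\mathcal{NP}$-hard.*

*Proof.* See Appendix C.

Part (b) needs some care, because the RSP does not charge for empty locomotive travel. The proof shows that any plan can be reordered so that this travel is small.

## 6 Approximation Algorithms

All three algorithms rely on the following fact.

**Lemma 4.** *Suppose that a top portion of track $v$ is divided into $p$ blocks, and that track $v'$ has room for all of them. Then the blocks can be put in any order on $v$ with at most $2p$ moves between $v$ and $v'$. No other car is moved.*

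*Proof.* See Appendix A.

### 6.1 Gather-sort-distribute algorithm for long tracks

Call a forest $F$ on $K$ *admissible* if it connects $s(g)$ to $d(g)$ for every outbound run $g$. Let $F_s$ be the set of tracks in the tree that contains $s$, and let $\sigma(F)=\sum_s N_s\,r(F_s)$.

An admissible forest yields a plan in three phases. In each tree, we gather all runs on a track $v$ of minimum $r_v$, sort them there by Lemma 4, and distribute them along the tree.

**Lemma 5.** *In RSP-long, an admissible forest $F$ yields, in polynomial time, a plan of cost at most $2c(F)+2\sigma(F)$.*

*Proof.* See Appendix A.

To choose the forest, let $(x,y,z^*)$ be an optimal LP solution. For $\theta\in(0,1]$, define the thresholds

$$
\rho_s(\theta)=\min\Big\{\rho:\ \sum_{v:\,r_v\le\rho}y_{sv}\ge\theta\Big\}.
$$

Call a set $U$ *deficient* if it separates an outbound run, or if it contains a source $s$ with $r(U)>\rho_s(\theta)$.

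**Lemma 6.** *A forest $F_\theta$ with no deficient tree and with $c(F_\theta)\le 2z^*/\theta$ can be computed in polynomial time. It depends on $\theta$ only through the thresholds.*

*Proof.* See Appendix A.

The algorithm tries each of the $O(k^2)$ distinct threshold vectors and returns the cheapest resulting plan.

**Theorem 2.** *For RSP-long, this deterministic polynomial-time algorithm returns a plan of cost at most $9.5\,z^*\le 9.5\,\mathrm{OPT}$.*

*Proof.* See Appendix B.

The LP depends on the cars only through the counts $N_s$ and the set of source-destination pairs. Thus any further information about the order of the cars affects the optimum by at most a constant factor.

For the layout used in the experiments of Zhao et al. (2025), the LP is unnecessary.

**Corollary 1.** *Suppose that track lengths are not binding, that $c_{ij}=|i-j|$, and that all departure tracks precede all classification tracks. Then gathering the runs on the first classification track leads to a plan of cost at most $3\,\mathrm{OPT}$.*

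*Proof.* See Appendix A.

### 6.2 Shunting with one empty track

In RSP-finite, the runs may not fit on a single track, and a cheap pair of tracks may be full. We handle both difficulties by postponing one destination and passing its empty space around the yard.

To *pad* a track is to fill it to length $\mathcal L$ with *phantom* cars. Deleting the phantoms from a legal move leaves either a legal move or nothing. We may therefore plan with phantoms without increasing the cost.

Fix a list of tracks $t_0,\dots,t_n$ that includes an empty departure track $d^*$, and let $\tau=\sum_i c(t_{i-1},t_i)$. Between operations, we keep one designated track of the list empty and call it the *hole*. Initially the hole is $d^*$. The car sequences on the other $n$ tracks are the *contents*, and in list order they form the *row*. The *home* of a content is the track on which it starts.

With the hole at $t_i$, each of the following operations costs $O(c(t_{i-1},t_i)+c(t_i,t_{i+1}))$. At the ends of the list, the undefined term is omitted.

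- **Shift.** Move a neighboring content onto the hole. The hole advances one place, and the row is unchanged.
- **Raise.** Bring a block of a neighboring content to its top, preserving the order of the other cars. Move the block and everything above it to the hole, return the cars above it, and then return the block.
- **Exchange.** Trade a block on $t_{i-1}$ for a block on $t_{i+1}$, provided that both results fit. Either block may be empty. Raise both, park one on the hole, transfer the other, and then transfer the first. Incoming blocks land on top.
- **Swap.** Let the contents on $t_{i-1}$ and $t_{i+1}$ change places, using three moves.

When the row has its original order and the hole is shifted back to $d^*$, every content is at home.

By alternating swaps and shifts, a chosen content can travel along the row. We call it a *carrier*. A full carrier can *collect* marked blocks of total length at most $\mathcal L$, including its own. It first raises its own marked blocks. It then exchanges each marked block that it meets for equally many of its bottom cars, which are unmarked. The marked blocks end up intact at the top of the carrier.

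**Lemma 7.** *Suppose that the row has its original order, and that each car not bound for $d^*$ lies in a content whose home is an allowed final track for it. Suppose also that the cars bound for $d^*$ lie in contents with classification homes, forming at most $q\ge1$ blocks in each content and $Q$ blocks in all. Then all cars of the row can be brought to allowed final tracks at cost $O(q\tau)$. If consecutive tracks of the list are at distance 1, the cost is also $O(\tau+Q)$.*

*Proof.* See Appendix A.

### 6.3 Carrier algorithm for ladder yards

A *gap* is a pair of consecutive tracks. For an outbound run $g$, let $I_g$ be the interval of gaps between $s(g)$ and $d(g)$. Let $f_e=\sum_{g:\,e\in I_g}\ell(g)$ be the number of cars that must cross gap $e$, and define

$$
\Lambda=N+\sum_e\lceil f_e/\mathcal L\rceil .
$$

A *zone* is a maximal interval of gaps with $f_e>0$, together with its tracks. Zones are disjoint, and every source lies in one.

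**Lemma 8.** *In a zone with $n$ gaps, any set of outbound runs can be partitioned in polynomial time into* trains *with two properties.*

1. *For each train and each gap $e$, the runs of the train with $e\in I_g$ have total length at most $\mathcal L$.*
2. *The numbers of gaps covered by the trains sum to at most $n+12\sum_e f_e/\mathcal L$, where $e$ ranges over the zone.*

*Proof.* See Appendix A.

We process each zone separately, listing its tracks in their natural order.

**Step 1.** Choose a destination $d^*$ of some run in the zone. If there is no other such destination, go to Step 4. Otherwise choose a second one, $d'$, and use its empty content as the carrier.

**Step 2.** Partition the runs bound for the remaining destinations into trains. Split the gaps covered by each train into maximal intervals, called *trips*, and perform all trips in order of their left ends. In a trip, the carrier passes through the interval once in each direction. It uses exchanges to pick up each run of the trip at its source content and to leave it at its destination content.

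**Step 3.** Pick up all runs bound for $d'$ in one more pass. Return the carrier to its original place in the row.

**Step 4.** Apply Lemma 7.

**Theorem 3.** *For RSP-ladder, $\mathrm{OPT}\ge\Lambda/2$, and this deterministic polynomial-time algorithm returns a plan of cost $O(\Lambda)$. The implied constant does not depend on $k$, on $\mathcal L$, or on how full the tracks are.*

*Proof.* See Appendix B.

### 6.4 Hub algorithm for general yards

In a general metric, we cannot afford to handle each run where it stands. The next lemma combines a few expensive moves per trackload with cheap moves for the individual blocks.

**Lemma 9.** *Consider one empty track, $m$ full tracks, and two tracks $v,v'$ with $c_{vv'}=\kappa$, which may be among the former. Suppose that all costs among these tracks are at most $\Delta$. Write the $m$ contents one after another, each from bottom to top, and cut this sequence into $p$ blocks. Any reordering of the blocks can be carried out at cost $O((m\Delta+p\kappa)\log 2m)$. Afterwards the same $m$ tracks hold the new sequence, and all other tracks are as before.*

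*Proof.* See Appendix A.

#### 6.4.1 Preprocessing

Sample a tree and compute an optimal hub assignment. We process each connected component $C$ of the used edges separately. The leaves of $C$ are sources and destinations. They include a departure track, because every source holds an outbound run.

Choose such a track $d^*$. List the leaves of $C$ in a depth-first order $t_0,\dots,t_n$ with $t_0=d^*$, and pad the contents.

Let $\Delta_C$ be the label of the highest node of $C$. If a run has a hub of label at most $\Delta_C/k$, replace that hub by its highest ancestor of label at most $\Delta_C/k$, which may be the hub itself. Since labels halve, each track now lies below at most $\log_2k+2$ hubs of $C$.

#### 6.4.2 Serving the hubs

We serve the hubs in rounds, by decreasing number of hubs above them. Within a round, we proceed from left to right. Between services, three conditions hold.

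1. The row has its original order, and all contents are full.
2. In each source content, the unserved runs form one block. Its other cars are phantoms, free cars, or cars bound for $d^*$.
3. Each departure content consists of cars bound for its home, with phantoms above them.

Let $t_a,\dots,t_b$ be the leaves of $C$ below a hub $u$. The *contents of $u$* are those with homes among these tracks. The *window* of $u$ is the list $t_{\max(a-1,0)},\dots,t_b$, and $\tau_u$ is the sum of its consecutive distances. Once the hole is shifted into the window, the contents of $u$ occupy the other tracks of the window.

If $a\ge1$, the track $t_{a-1}$ is not below $u$ and may be far away. To limit its use, we split the runs with hub $u$ into *batches*. If $u$ has at most two contents, there is one batch. Otherwise, choose three contents of $u$. For each run, at least one of the three is neither its source nor its destination. We can therefore form three batches, each with an *idle* content that none of its runs involves.

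A nonempty batch $R$ is served as follows.

**Step 1 (Mark).** In each source content of a run in $R$, mark the block of unserved runs. In each destination content of a run in $R$, mark the lowest phantoms, one for each car of $R$ bound for it. The track $d^*$ has no content and receives no marks.

**Step 2 (Collect).** Divide the marked contents greedily, in row order, into consecutive sets with at most $\mathcal L$ marked cars each. The first content of each set acts as a carrier and collects the marked blocks of its set. If there is an idle content and $a\ge1$, place it on $t_{a-1}$ with at most three whole-track moves inside the window.

**Step 3 (Rearrange).** Apply Lemma 9 to the carriers, using the cheapest pair of tracks below $u$, to make the following replacements.

- The marked block that came from a destination is replaced by the runs of $R$ bound for it.
- The marked block that came from a source is replaced by four pieces, from bottom to top: phantoms for the cars just removed, its free runs in $R$, its runs in $R$ bound for $d^*$, and its other unserved runs in their previous order.

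**Step 4 (Return).** Undo the moves of Step 2 in reverse order.

Let $V_u$ be the total length of the runs that start below $u$ and have their hub at or above $u$.

**Lemma 10.** *Serving a batch $R$ preserves conditions 1–3 and costs*

$$
O\Big(\tau_u+\big[\Delta(u)(1+V_u/\mathcal L)+\kappa(u)|R|\big]\log k\Big).
$$

*Proof.* See Appendix A.

After the last hub of $C$ is served, Lemma 7 completes the component.

**Theorem 4.** *For RSP-finite, this randomized polynomial-time algorithm always returns a plan. Its expected cost is $O(\log^2k)\,\mathrm{OPT}$.*

*Proof.* See Appendix B.

## 7 Conclusion and Future Research

This paper provides worst-case guarantees for railcar shunting with multiple-car moves. With symmetric costs and long tracks, an LP determines the optimum within a factor of 9.5. With unit-length cars and a common finite track length, ladder yards still admit a constant factor. General metric yards of this kind admit an expected factor of $O(\log^2k)$ and, under a standard complexity assumption, no constant factor. The finite-track algorithms obtain their working space by postponing one or two destinations.

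Several questions remain. A gap separates the hardness result for RSP-finite from our $O(\log^2k)$ guarantee. We have not optimized the constants in Theorems 3 and 4, and we have not tested the algorithms computationally. Unit-length cars on tracks of unequal length are covered neither by our algorithms nor by Theorem 1(c). Guarantees for two-sided yards and for multiple locomotives would also be of interest.

## Appendix A: Proofs of Lemmas and Corollaries

The *support graph* of a plan joins two tracks if the plan makes a move between them. Each group stays within one component of this graph.

**Proof of Lemma 1.** A move has one lowest group, so it opens at most one run. Until $g$ is opened, each move takes all of $g$ or none of it. During this time, the lowest group of $g$ either keeps its lower neighbor or remains at the bottom of $s(g)$.

Suppose that $g$ is never opened. In the first case, two groups with different labels finish on the same track. In the second, an outbound run finishes on a classification track. Neither can happen in a plan. The cost bound follows because the first opening moves are distinct. ∎

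**Proof of Lemma 2.** Constraints (4) can be separated by minimum cuts. Constraints (5) are equivalent to the following condition: for each source $s$ and each $\rho<r_s$ among the values $r_v$, every cut between $s$ and $\{v:r_v\le\rho\}$ has capacity at least $\sum_{v:r_v\le\rho}y_{sv}$. They too can be separated by minimum cuts, so the ellipsoid method applies.

Let $F$ be a spanning forest of the support graph of an optimal plan. It is admissible, and $c(F)\le\mathrm{OPT}$. Since $v_g\in F_{s(g)}$, Lemma 1 gives

$$
\sigma(F)=\sum_g r(F_{s(g)})\le\sum_g c(v_g,w_g)\le\mathrm{OPT}.
$$

Let $x$ be the indicator vector of $F$. For each source $s$, set $y_{sv}=1$ for one track $v\in F_s$ of minimum $r_v$. If $s\in U$ and $r_v<r(U)$, then $v\notin U$, so the path in $F$ from $s$ to $v$ leaves $U$. Thus $(x,y,\mathrm{OPT})$ is feasible. ∎

**Proof of Lemma 3.** Let $\xi_e$ indicate that edge $e$ is used. For $e$ on the path from $s(g)$ to the root, let $\zeta_{ge}$ indicate that $e$ is below $h(g)$. Require $\zeta_{ge}\le\xi_e$, and require $\zeta_{ge'}\le\zeta_{ge}$ when $e'$ is directly above $e$. Fix $\zeta_{ge}=1$ below the lowest permitted hub of $g$. For outbound $g$, fix $\xi_e=1$ on the path from $s(g)$ to $d(g)$.

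By telescoping along each path, $\Psi$ is an affine function of these variables. Each inequality has one coefficient $+1$ and one coefficient $-1$, so the system is totally unimodular. Linear programming over $[0,1]$ therefore finds an optimal assignment.

Next, fix an optimal plan, and let $\hat C$ be its cost under $\hat c$. Then $\mathbb E[\hat C]=O(\log k)\,\mathrm{OPT}$. Let $h(g)$ be the lowest common ancestor of $s(g)$, $v_g$, $w_g$, and $d(g)$. Here and below, terms involving $d(g)$ are omitted for a free run. The node $h(g)$ is internal because $v_g\ne w_g$. We bound the three parts of $\Psi(h)$.

*Sorting.* Since $\kappa(h(g))\le c(v_g,w_g)$, Lemma 1 bounds this part by $\hat C$.

*Volume.* We have

$$
\Delta(h(g))\le \hat c(s(g),v_g)+\hat c(v_g,w_g)+\hat c(s(g),d(g)).
$$

Every car of $g$ travels from $s(g)$ to $v_g$, and a move carries at most $\mathcal L$ cars. Hence $\sum_g\ell(g)\,\hat c(s(g),v_g)\le\mathcal L\hat C$. The same argument applies to the third term. For the second term, the same bound holds because $\ell(g)\le\mathcal L$ and the opening moves are distinct. This part is therefore at most $3\hat C$.

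*Connection.* The lowest car of the first move that opens $g$ visits all the tracks that define $h(g)$. An edge used by $g$ has some, but not all, of these tracks below it. It therefore lies on the tree path between the two ends of some move. The tree path between $i$ and $j$ has weight at most $4\hat c_{ij}$, because labels halve. This part is at most $4\hat C$.

Thus $\Psi^*\le8\hat C$. ∎

**Proof of Lemma 4.** Build the desired order on top of $v'$, from the bottom up. To add a block, move it to $v'$ together with everything above it, and then return the cars above it to $v$. The last block needs only one move. One final move returns the sorted blocks to $v$. ∎

**Proof of Lemma 5.** Consider a tree of $F$ that contains a source. Root it at a track $v$ of minimum $r_v$, and choose $v'$ with $c_{vv'}=r_v$. Working up from the leaves, each track passes all the runs it holds to its parent in one move.

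The target of an outbound run is its destination. As the target of all free runs, choose one source of the tree. Using Lemma 4, order the runs from bottom to top by the preorder of their targets. This costs at most $2r_v$ per run.

The runs for any subtree now form a block, with those for its root at the bottom. Working down from $v$, each track passes to each child the block for that child's subtree, last child first. Each tree edge is used at most twice in all. The track $v'$ is restored after sorting, so different trees do not interfere. ∎

**Proof of Lemma 6.** By (4) and (5), the vector $x/\theta$ gives capacity at least 1 to $\delta(U)$ for every deficient set $U$. By (1), its cost is at most $z^*/\theta$. The set $K$ is not deficient, and neither is a union of nondeficient sets.

Start with no edges. Raise dual variables at equal rates on the deficient components. Add an edge between two components when the duals of the sets it crosses sum to its cost. When no component is deficient, examine the edges in reverse order of addition, and delete each edge whose removal creates no deficient component. Let $F_\theta$ be the result.

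Its cost is the sum, over all sets, of the dual of the set times the number of edges of $F_\theta$ leaving it. By weak duality, the duals sum to at most $z^*/\theta$. It therefore suffices to show that, in each iteration, the deficient components have average degree at most 2 in $F_\theta$.

Fix an iteration and contract its components. The remaining edges of $F_\theta$ form a forest with no deficient tree. By the reverse deletion, removing any one of these edges creates a deficient tree.

Suppose that a tree $T$ has two nondeficient leaves $A$ and $B$, with $r(A)\ge r(B)$. Neither $T$ nor $A$ separates an outbound run, so $T\setminus A$ does not. Also $r(T\setminus A)=r(T)$. Thus $T\setminus A$ is not deficient, and the edge at $A$ could be removed, which is a contradiction.

Each tree with an edge therefore has at most one nondeficient leaf. If it has $\mu$ deficient nodes and $\nu$ other nodes, the degrees of its deficient nodes sum to at most $2(\mu+\nu-1)-(2\nu-1)<2\mu$. ∎

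**Proof of Corollary 1.** Let $T$ be the distance between the last source and the first departure track that receives a group. Every gap between them must be crossed, so $T\le\mathrm{OPT}$. By Lemma 1, $N\le\mathrm{OPT}$.

Gather the runs on the first classification track $v$ in one sweep. As in Lemma 4, place the outbound runs on track $v-1$ with at most two moves each, with the nearest destination lowest. The free runs remain on $v$. Deliver the outbound runs in one more sweep. The total cost is at most $T+2N\le3\,\mathrm{OPT}$. ∎

**Proof of Lemma 7.** Pad the contents and mark the blocks bound for $d^*$, which contain at most $\mathcal L$ cars. Take a content with a marked block as the carrier, and let it collect all marked blocks. The cars that it gives away are free cars or phantoms, and they go to contents with classification homes.

Return the carrier to its place in the row, and shift the hole to $d^*$. One final move, of cost at most $\tau$, delivers the marked cars. The hole passes each position $O(1)$ times. There is one raise or exchange per marked block, and $O(q)$ of these occur at any position. Both cost bounds follow. ∎

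**Proof of Lemma 8.** Define the *work* of a run as $\ell(g)|I_g|$. The total work is at most $\sum_e f_e$. Give each run with $\ell(g)>\mathcal L/2$ its own train. The number of gaps it covers is at most $2/\mathcal L$ times its work.

Take the other runs in nonincreasing order of $|I_g|$. Put each in the first of the trains $1,2,\dots$ for which property 1 is preserved. Train 1 covers at most $n$ gaps. Let $W_j$ be the total work of train $j$.

Consider a run $g$ in train $j+1$. At some gap of $I_g$, train $j$ carries more than $\mathcal L/2$ cars whose intervals are at least as long as $I_g$. Let $I_g^+$ be $I_g$ extended by $|I_g|$ gaps on each side, on an infinite line. Each of those intervals has at least $|I_g|$ gaps in $I_g^+$. The load of train $j$, summed over $I_g^+$, is thus at least $\mathcal L|I_g|/2=\mathcal L|I_g^+|/6$.

Among the intervals $I_g^+$ of train $j+1$, choose a minimal subfamily with the same union. Every gap lies in at most two of its members. Hence train $j+1$ covers at most $12W_j/\mathcal L$ gaps. Summing over all trains proves property 2. ∎

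**Proof of Lemma 9.** *One content.* If $v'$ is not the empty track, move its cars onto the empty track. Using $v'$, swap the given content onto $v$ if it is not already there. Apply Lemma 4, and then undo the whole-track moves. The cost is $O(\Delta+p\kappa)$.

*Two contents.* Also cut the blocks at the old and the new boundary between the two contents. Rearrange each content so that the cars that must change track are on top. Both contents have equally many such cars, so they can be exchanged in three moves through the empty track. Rearrange each content again. The cost is again $O(\Delta+p\kappa)$.

*General case.* Cut the blocks at the boundaries between contents in the desired sequence. This gives at most $p+m$ blocks, each with a single target track. Color a block red if its target is among the first $\lfloor m/2\rfloor$ tracks, and blue otherwise. The number of cars of each color is a multiple of $\mathcal L$.

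We separate the colors in one pass. Take the first content as a buffer, and read the others in order. Of the $2\mathcal L$ cars in the buffer and the content being read, at least $\mathcal L$ have the same color. Use the two-content procedure to put the earliest $\mathcal L$ cars of that color, in order, on one of the two tracks, and set that track aside. The remaining cars form the new buffer, with red below blue and each color in order. After the last step, the buffer has a single color by divisibility, and we set it aside as well.

After the first step, the buffer can be treated as two blocks. A step that reads a content meeting $j$ blocks therefore costs $O(\Delta+j\kappa)$. In the first step, we also count the blocks of the initial buffer. Since $\kappa\le\Delta$, the pass costs $O(m\Delta+p\kappa)$.

In the order in which they were set aside, the red contents list the red cars in their original order. Each red block is thus still consecutive in this list, and the same holds for blue. Recurse on the two lists. At each of the $\lceil\log_2m\rceil$ levels, there are at most $m$ contents and $p+m$ blocks in total. Each level therefore costs $O(m\Delta+p\kappa)$.

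At the end, each content holds exactly the cars for one target. Order each content by the one-content procedure, and put the contents on their target tracks with at most $m$ swaps. ∎

**Proof of Lemma 10.** Step 2 keeps every marked block intact. Step 3 replaces each marked block by a sequence of the same length and leaves all other cars in place. The effect of a move on positions does not depend on which cars occupy them. Hence Step 4 is legal, restores every unmarked car, and puts each replacement where the corresponding marked block originally stood. Conditions 1–3 follow.

Steps 2 and 4 cost $O(\tau_u)$, because the carriers traverse disjoint parts of the window. All hubs below $u$ have already been served, so the marked source blocks contain at most $V_u$ cars. At most $V_u$ phantoms are marked. Any two consecutive greedy sets hold more than $\mathcal L$ marked cars, so the number of carriers satisfies

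$$
m\le\min\{k,\ 1+4V_u/\mathcal L\}.
$$

For Step 3, cut the marked source blocks at the ends of the runs of $R$. Cut the marked phantoms into one piece for each run that replaces them. This gives $O(|R|)$ pieces, and every replacement is a concatenation of whole pieces. The unmarked bottoms of the carriers add at most $m$ blocks. Lemma 9 therefore applies with $p=O(|R|+m)$ and $\kappa=\kappa(u)$.

If $a=0$ or there is an idle content, the carriers and the hole are all on tracks below $u$. We may then take $\Delta=\Delta(u)$. Otherwise $m\le2$, and we take $\Delta=\Delta(u)+\tau_u$. In that case the logarithmic factor in Lemma 9 is a constant. Since $\kappa(u)\le\Delta(u)$, both cases give the stated bound. ∎

## Appendix B: Approximation Results

**Proof of Theorem 2.** The forest $F_\theta$ has no deficient tree. It is therefore admissible, and $\sigma(F_\theta)\le\sum_sN_s\rho_s(\theta)$. Also, $\int_0^1\rho_s(\theta)\,d\theta=\sum_v r_vy_{sv}$. For $\theta$ uniform on $[2/5,1]$, Lemma 6 and constraint (2) give

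$$
\mathbb E[c(F_\theta)]\le\tfrac{10}{3}\ln\!\big(\tfrac52\big)\,z^*,\qquad \mathbb E[\sigma(F_\theta)]\le\tfrac53\,z^*.
$$

By Lemma 5, the expected cost of the plan is at most

$$
\Big(\tfrac{20}{3}\ln\tfrac52+\tfrac{10}{3}\Big)z^*\le 9.5\,z^*.
$$

The cheapest plan over all threshold vectors costs no more than this. Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** Lemma 1 gives $\mathrm{OPT}\ge N$. The cost of a move equals the number of gaps it crosses, and gap $e$ must be crossed at least $\lceil f_e/\mathcal L\rceil$ times. Hence $\mathrm{OPT}\ge\Lambda/2$.

Consider a zone with $n$ gaps. Raises and exchanges of whole runs keep all other runs intact. In Step 2, the runs aboard the carrier between two consecutive contents belong to one train, and their intervals share a gap. They fit by Lemma 8. At a single content, the carrier only picks up or only leaves runs, so it does not overflow there either. A departure content receives only cars bound for its home, so it never overflows. The same is true of the carrier in Step 3. After Step 3, or at once if $d^*$ is the only destination, the hypotheses of Lemma 7 hold with $Q$ at most the number of runs in the zone.

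Each trip returns the carrier to its left end, so travel between trips costs $O(n)$ in total. Travel within trips costs $O(n+\sum_ef_e/\mathcal L)$ by Lemma 8. Each run takes part in at most two exchanges in Steps 2 and 3, and the travel in Step 3 costs $O(n)$. Step 4 costs $O(n+Q)$. Since $f_e>0$ on every gap of a zone, the sum over all zones is $O(\Lambda)$. ∎

**Proof of Theorem 4.** Fix a component $C$. Let $w(C)$ be its weight, and let $\Psi_C$ be its contribution to $\Psi^*$.

Replacing the low hubs during preprocessing uses no new edge and does not increase any $\kappa$ term. The yard holds at most $k\mathcal L$ cars, so the volume terms increase by at most $\Delta_C\le w(C)$ in total. The contribution of $C$ is thus at most $2\Psi_C$ after preprocessing.

We now sum the bound of Lemma 10 over the hubs of $C$, with at most three batches per hub.

- A depth-first traversal uses each edge at most twice, so $\tau\le2w(C)$.
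- The pair $(t_{i-1},t_i)$ belongs to the window of $u$ only if $t_i$ is below $u$. Hence $\sum_u\tau_u\le(\log_2k+2)\,\tau$.
- Each hub $u$ has a used edge of weight $\Delta(u)$ directly below it. Hence $\sum_u\Delta(u)\le w(C)$.
- A run $g$ counts toward $V_u$ only for $u$ on the path from $s(g)$ to $h(g)$. Since labels halve, $\sum_u\Delta(u)V_u\le2\sum_g\ell(g)\Delta(h(g))$.
- The terms $\kappa(u)|R|$ sum to $\sum_g\kappa(h(g))$.

The services therefore cost $O(\log k)\,\Psi_C$. Shifting the hole between windows costs $O(\tau)$ in each of the $O(\log k)$ rounds.

Each batch leaves at most one block bound for $d^*$ in a given source content, and later services leave that block intact. By conditions 1–3, Lemma 7 then applies with $q=O(\log k)$, at cost $O(\tau\log k)$.

Tracks outside $C$ are touched only through Lemma 9, which restores them. The components can thus be processed one after another, and the result is a plan of cost $O(\log k)\,\Psi^*$. Every step takes polynomial time. Taking expectations and applying Lemma 3 completes the proof. ∎

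## Appendix C: Complexity Results

### C.1 Proof of Theorem 1(a)

Metric Steiner tree is $\mathcal{NP}$-hard to approximate within any factor below $96/95$ (Chlebík & Chlebíková, 2008). Given an instance, make one terminal the departure track and every other point a classification track. Place one outbound group on each of the other terminals.

The support graph of any plan connects the terminals, so it contains a Steiner tree of no greater cost. Conversely, gathering the groups toward the departure track along a Steiner tree uses each edge at most once. The two optima are therefore equal. ∎

### C.2 Proof of Theorem 1(b)

An instance of preemptive dial-a-ride has a metric $\lambda$ on a point set $P$, a depot, $m$ objects with origins and destinations, and a vehicle capacity $Q$. We seek a shortest vehicle tour that delivers all objects, and objects may be left at intermediate points. Gørtz (2006) shows that, for any $\varepsilon>0$, there is no $O(\log^{1/4-\varepsilon}|P|)$-approximation unless $\mathcal{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. Let $D^*$ be the optimal tour length. We may assume that distinct points are at distance at least 1, and that no object starts at its destination.

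*Construction.* At each point, create one assembly track and one private track for each object. Each object becomes a car that starts on its private track at its origin. Its private track at its destination is its departure track, and all remaining tracks are classification tracks. Set $\mathcal L=Q$. A move between distinct tracks at points $p$ and $p'$ costs $\lambda(p,p')+\eta$, where $\eta=1/(2m+1)$. These costs form a metric.

*From a tour to a plan.* Imitate each loaded journey from $p$ to $p'$ in three stages. Move its cars to the assembly track at $p$, move them together to the assembly track at $p'$, and move each to its private track there. This costs at most $\lambda(p,p')+(2m+1)\eta\le2\lambda(p,p')$. Hence $\mathrm{OPT}\le2D^*$.

*From a plan to a tour.* Let a plan have cost $Z$, and number its moves. Moves on disjoint pairs of tracks commute. Any order that preserves the order of the moves at each track is therefore also a plan.

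Define a procedure $\mathrm{Clear}(i,t)$ that starts and ends with the vehicle at track $i$. While some unperformed move with number below $t$ involves $i$, let $t'$ be the earliest such move and let $j$ be its other track. Then do the following.

1. Drive to $j$ and call $\mathrm{Clear}(j,t')$.
2. Drive to the track where move $t'$ starts, and perform the move.
3. Drive back to $i$.

Nested calls consider only smaller numbers, so each move is selected once. When a move is performed, all earlier moves at both of its tracks have been performed. The travel associated with a move between $i$ and $j$ is at most $4c_{ij}$.

Every component of the support graph that has an edge contains the initial track of an object. By doubling a minimum spanning tree, find a tour through the depot and all origins of length at most $2D^*$. Follow this tour. On first reaching the origin of an object of a component, walk around a spanning tree of that component, and call $\mathrm{Clear}(i,\infty)$ at each of its tracks.

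These walks cost at most $2Z$ in total, and the calls cost at most $4Z$. Replacing tracks by their points does not lengthen the route, and each move carries at most $Q$ objects. We obtain a feasible tour of length at most $6Z+2D^*$. If $Z\le\alpha\,\mathrm{OPT}$, this is at most $(12\alpha+2)D^*$. ∎

### C.3 Proof of Theorem 1(c)

Take an instance of the strongly $\mathcal{NP}$-complete 3-Partition problem. It consists of integers $a_1,\dots,a_{3q}\ge2$ with $B/4<a_i<B/2$ and $\sum_i a_i=qB$. Create a classification track of length $qB+1$. It holds an outbound group of length 1 at the bottom and free groups of lengths $a_1,\dots,a_{3q}$ above it. Add $q$ empty classification tracks of length $B$ and one departure track of length 1.

If a partition exists, move the free groups one at a time to the corresponding tracks, and then deliver the outbound group. Conversely, immediately after the outbound group first moves, its initial track is empty. No free group fits on the departure track. All free groups are therefore on the $q$ tracks of length $B$, which gives a partition. ∎
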